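\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\parhead}[1]{\smallskip\noindent\textbf{#1}}

\title{Short Proofs for the Free Option Problem of ePBS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under enshrined Proposer--Builder Separation (ePBS), a builder can cancel a
block after seeing how external prices have moved. Mazorra, \"Oz, Schlegel and
Wu described how the value and the exercise probability of this free option
respond to market conditions. They also bounded the regret of a dynamic penalty
that discourages exercise.

We give short proofs of these results. Once the event on which the block is
revealed is treated as a choice variable, monotonicity follows from comparing
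two optimal choices. For convex trading costs and mean-zero returns, the
exercise probability weakly decreases with atomic MEV and with penalties, and
weakly increases when the pool is scaled up proportionally. In the quadratic
approximation of a constant product pool, it weakly increases with volatility,
whatever the shape of the return distribution. Examples show that the last two
claims fail without these restrictions on the pool. For the dynamic penalty,
under the original assumptions of a strongly decreasing and Lipschitz response,
one inequality bounds both dynamic regrets over $T$ rounds by
$O(T^{3/4}+\sqrt T\,D_T)$, where $D_T$ is the expected path length of the
optimal penalties. This implies the original bound and removes its logarithm.
\end{abstract}

\section{Introduction}

In ePBS \cite{eip}, a builder commits to a block several seconds before its
contents must be delivered. The block may contain a trade on a decentralized
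exchange (DEX). If the price on a centralized exchange (CEX) moves against that
trade in the meantime, the builder can withhold the contents and leave the slot
empty. The builder thus holds an option, and its exercise costs the network a
block.

Mazorra, \"Oz, Schlegel and Wu \cite{MOSW} analyze this option in seven
propositions. The first six make up their main theoretical finding: the option
distorts DEX prices, and it is exercised more often when liquidity and
volatility are high and when atomic MEV and penalties are low. Their proofs
rely on the envelope theorem, second derivatives of the value function, and the
solution of a first-order condition. The seventh proposition, which has the
longest proof, is a regret bound for a dynamic penalty.

We reprove all seven and keep their numbering. The idea for the first six is to
let the builder choose two things at commitment: a position, and the event on
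which the block will be revealed. The payoff is then the probability of that
event times an ordinary arbitrage profit. The optimum need not be unique, and
the value function need not be differentiable. Our results are as follows.
\begin{enumerate}
\item For convex costs and mean-zero returns, adding two optimality
inequalities gives the effects of atomic MEV, penalties and proportional
changes in liquidity, all at once (Propositions~\ref{p:liq}, \ref{p:mev}
and~\ref{p:pen}).
\item Multiplying two optimality inequalities gives the effect of volatility
for the quadratic cost (Proposition~\ref{p:vol}). Returns need not be normal,
and the DEX may under-price the asset.
\item Under the assumptions of \cite{MOSW}, a potential that grows linearly in
the tracking error gives regret $O(T^{3/4}+\sqrt T\,D_T)$, in place of
$O(T^{3/4}\sqrt{D_T+\log T})$ (Proposition~\ref{p:dyn}).
\end{enumerate}
Three statements of \cite{MOSW} are false on their broadest reading, and we
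prove them with the following qualifications. Over-pricing requires a positive
exercise probability. More liquidity means a proportionally larger pool. The
constant product pool in the volatility result is the quadratic approximation,
which is also the model used in the original proof. Section~\ref{s:limits}
shows that none of these qualifications can be dropped.

\subsection{Background and Related Work}

\parhead{The free option.}
The model, the penalty algorithm and the original statements are from
\cite{MOSW}. Later papers on ePBS, such as \cite{MPS,LZCLW}, study the auction
for blocks. We know of no other proof of the results treated here.

\parhead{Comparative statics.}
Comparing optimal choices at two parameter values is the basic device of
monotone comparative statics \cite{Topkis,MS}. Its multiplicative form is known
as log-supermodularity \cite{Athey}. Our additive comparison is a
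derivative-free form of the convexity in atomic MEV that \cite{MOSW} exploit.
The description of arbitrage profit as a convex conjugate is also standard
\cite{AEC,ACDEK}. What we add is the reformulation that lets these tools apply.

\parhead{Online learning.}
The dynamic penalty is a projected version of the quantile tracking update of
online conformal prediction \cite{GC,ABB}. Our bound on long-run violations is
the summation by parts found in \cite[Theorem~1]{ABB} and in \cite{MOSW}. Path
length bounds go back to \cite{Zinkevich}. The usual potential for tracking is
the squared distance \cite{CDH,MOSW}. For i.i.d.\ data with a density bounded
above and below, \cite{GBM} show that the unprojected update with our step
sizes has cumulative error of exact order $T^{3/4}$. We use Huber's function
\cite{Huber} as the potential. Smoothing the absolute value to obtain
first-moment estimates is an old idea \cite{YW}. None of our proofs invokes a
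result from these papers.

\section{The Free Option Problem}

\subsection{Trading against an External Price}

The builder buys a position $y\ge0$ in a risky asset on the DEX, measured in
the num\'eraire at the initial CEX price. When the option expires, the block is
worth
\[
\Pi(y)=\mu+(1+r)y-L\,c(y/L).
\]
Here $\mu\ge0$ is the atomic MEV and $L>0$ is the liquidity. The CEX return $r$
has mean zero and is not almost surely zero. The cost
$c:[0,\infty)\to[0,\infty]$ is convex, with $c(0)=0$ and $c'(0)=1-\delta$ for a
price gap $\delta\in[0,1)$. It is infinite for trades that the pool cannot
fill. The right derivative $c'(y/L)$ is the DEX price after the trade, relative
to the initial CEX price.

Any convex pool can be written in this way, and changing $L$ scales its
reserves proportionally. A constant product pool has
$c(u)=(1-\delta)u/(1-u)$ for $u<1$. As in \cite[Example~1]{MOSW}, its quadratic
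approximation is
\begin{equation}\label{e:quad}
c(u)=(1-\delta)(u+u^2).
\end{equation}

We include from the start a penalty $p\ge0$ for withholding, so the free option
is the case $p=0$. The \textbf{value} and the \textbf{exercise probability} are
\[
V^*=\max_{y}E\bigl[\max\{-p,\Pi(y)\}\bigr],\qquad P^*=\Pr[\Pi(y^*)<-p],
\]
where $y^*$ is an optimal position. As in \cite{MOSW}, the maximum is assumed
finite and attained. Monotonicity is meant weakly, with strictness treated in
Remark~\ref{r:strict}. Claims that $P^*$ increases or decreases hold for any
choice of optimal positions.

\parhead{Plans.}
A \emph{plan} $(u,A)$ consists of a feasible scaled position $u=y/L$ and an
event $A$ on which the block is revealed. Put $\theta=(\mu+p)/L$, $s=\Pr[A]$
and $\bar r=E[r\mid A]$. Since $E[\max\{0,X\}]=\max_AE[X1_A]$ for integrable
$X$, we have
\begin{equation}\label{e:plan}
V^*=L\max_{u,A}U(u,A)-p,\qquad
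U(u,A)=s\,\bigl(\theta+(1+\bar r)u-c(u)\bigr).
\end{equation}
The maximum is attained by the \emph{builder's plan}, $u=y^*/L$ and
$A=\{\Pi(y^*)\ge-p\}$, for which $P^*=1-s$.

Taking $A=\{r>0\}$ and $u$ small shows that $\max U>0$, so the builder's plan
has $s>0$. Its event is the whole space or an upper tail of $r$. It therefore
has $\bar r\ge0$, with $\bar r>0$ exactly when $P^*>0$.

\begin{proposition}\label{p:price}
If $P^*>0$, the builder's trade leaves the DEX price strictly above the initial
CEX price.
\end{proposition}
\begin{proof}
With $A$ held fixed, $u$ maximizes $(1+\bar r)u-c(u)$. Hence
$c'(u)\ge1+\bar r>1$.
\end{proof}

The remaining propositions of this section are proved in
Appendix~\ref{a:static}. Liquidity enters $U$ only through $\theta$, so a
larger pool affects exercise in the same way as less atomic MEV.

\begin{proposition}\label{p:liq}
The value $V^*$ increases in $L$. The exercise probability $P^*$ increases in
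$L$ if $\mu+p>0$, and is unaffected by $L$ if $\mu+p=0$.
\end{proposition}

We turn next to the distribution of returns.

\begin{proposition}\label{p:spread}
A mean-preserving spread of $r$ increases $V^*$. In particular, if the CEX
price is a martingale, $V^*$ increases with the length of the option window.
\end{proposition}

\begin{proposition}\label{p:vol}
Let $c$ be the quadratic cost \eqref{e:quad}, and let $r=\sigma Z$ for a fixed
mean-zero random variable $Z$ and $\sigma>0$. Then $P^*$ increases in $\sigma$
if $\mu+p>0$ or $\delta>0$, and is unaffected by $\sigma$ otherwise.
\end{proposition}

Finally, atomic MEV is collected only if the block is revealed, which
discourages exercise.

\begin{proposition}\label{p:mev}
The value $V^*$ increases in $\mu$, and the exercise probability $P^*$
decreases in $\mu$.
\end{proposition}

\begin{remark}\label{r:strict}
Suppose that $r=\sigma Z$, where $Z$ has a positive density on $\mathbb R$, and
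that $c$ is strictly convex where finite. On the range of parameters where
$P^*>0$, every increase or decrease in $L$, $\sigma$, $\mu$ or $p$ asserted in
Propositions~\ref{p:liq}--\ref{p:pen} is then strict (see
Appendix~\ref{a:static}).
\end{remark}

\subsection{Limits of the Statements}\label{s:limits}

The following examples explain the qualifications in
Propositions~\ref{p:price}, \ref{p:liq} and~\ref{p:vol}.

\begin{example}[No over-pricing]
Take the cost \eqref{e:quad} with $\delta=0$, let $r=\pm\sigma$ with equal
probabilities, and let $\theta>\sigma^2/4$. Always revealing gives
$U=\theta-u^2$. Revealing after only one of the two moves gives
$U\le\frac12(\theta+\sigma^2/4)<\theta$. So the builder does not trade, and the
two prices stay equal.
\end{example}

\begin{example}[Non-proportional liquidity]
Consider the concave trading function $X+\min\{Y,(1+Y)/2\}$, with num\'eraire
reserves $X=0$, risky reserves $Y=1+a$, and CEX price $1$. The pool sells $a$
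units at price $\frac12$ and one more unit at price $1$. Raising $a$ raises the
level of the trading function and makes every trade weakly cheaper. Let
$\mu=p=0$ and $r=\pm\frac14$ with equal probabilities, so that
\[
\Pi(y)=\tfrac12\min\{y,a\}\pm\tfrac14y,\qquad 0\le y\le1+a.
\]
For $a=\frac12$, always revealing earns at most $\frac14$. Buying everything
and revealing only after a rise earns $\frac5{16}$, so $P^*=\frac12$. For
$a=2$, the profit is never negative, so $P^*=0$.
\end{example}

\begin{example}[The exact constant product curve]\label{x:exact}
Let $c(u)=u/(1-u)$, $\mu=p=0$, and $r=\sigma Z$ with $Z$ standard normal. Then
$P^*$ is strictly \emph{decreasing} in $\sigma$. The proof is that of
Proposition~\ref{p:vol} with one inequality reversed (see
Appendix~\ref{a:static}).
\end{example}

\section{Mitigations}

A shorter option window acts through the return distribution, so it is covered
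by Propositions~\ref{p:spread} and~\ref{p:vol} under their hypotheses. It
remains to treat penalties.

\subsection{Static Penalties}

In \eqref{e:plan}, a penalty changes the builder's choice exactly as atomic MEV
does.

\begin{proposition}\label{p:pen}
Both $V^*$ and $P^*$ decrease in $p$.
\end{proposition}

\subsection{Dynamic Penalties}

\parhead{Model.}
The protocol aims at an exercise rate of at most $\alpha\in(0,1)$. In round $t$
it posts a penalty $p_t\ge0$, and the option is exercised ($b_t=1$) or not
($b_t=0$). An adversary chooses the function $q_t$ that maps penalties to
exercise probabilities. The benchmark is the smallest sufficient penalty,
$p_t^\star=\min\{p\ge0:q_t(p)\le\alpha\}$. The cost regret, the violation
regret and the long-run violation regret are
\[
R_T=E\sum_{t=1}^T(p_t-p_t^\star),\quad
C_T=E\sum_{t=1}^T[q_t(p_t)-\alpha]_+,\quad
LC_T=E\Bigl[\sum_{t=1}^T(b_t-\alpha)\Bigr]_+ .
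\]
The path length is $D_T=1+E\sum_{t=2}^T|p_t^\star-p_{t-1}^\star|$. The
expectation here is needed only when the adversary adapts to the history.

\parhead{Assumptions.}
These are the conditions of \cite{MOSW}, expressed through $q_t$.
\begin{enumerate}
\item[A1.] The function $q_t$ may depend on the history. Given the history,
$q_t$ and $p_t$, the outcome $b_t$ has mean $q_t(p_t)$.
\item[A2.] The protocol observes only the outcomes $b_t$.
\item[A3.] There is a constant $p_{\max}$ with $q_t(p_{\max})=0$ for all $t$.
\item[A4.] Each $q_t$ is non-increasing. There are constants $\gamma,K>0$ with
\[
\gamma(p'-p)\le q_t(p)-q_t(p')\le K(p'-p)
\quad\text{for }0\le p\le p'\le p_{\max}.
\]
\end{enumerate}

\parhead{Algorithm.}
The rule of \cite{MOSW} starts from $p_1=0$ and sets
\[
p_{t+1}=\bigl[p_t+(b_t-\alpha)/\sqrt t\,\bigr]_+ .
\]

\begin{proposition}\label{p:dyn}
Assume A1--A4. Put $B=p_{\max}+1$, $\gamma_0=\min\{\gamma,\alpha/B\}$ and
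$M=T^{3/4}+(B+D_T)\sqrt T$. Then
\[
R_T\le T^{3/4}+M/\gamma_0,\qquad C_T\le KT^{3/4}+M,\qquad LC_T\le B\sqrt T .
\]
In particular, for fixed $\alpha,\gamma,K,p_{\max}$, both $R_T$ and $C_T$ are
$O(T^{3/4}\sqrt{D_T})$.
\end{proposition}

The proof is in Appendix~\ref{a:dyn}. It needs no separate treatment of rounds
in which the optimal penalty is zero.

\begin{remark}
The constant in the bound on $R_T$ has to depend on $\alpha$. If
$q_t(p)=[1-2p]_+$ for all $t$, then $p_2=1-\alpha$ and $p_t^\star=(1-\alpha)/2$.
For fixed $T$, this gives $R_T\to T/2-1$ as $\alpha\to0$.
\end{remark}

\section{Conclusion}

The builder's problem is a trade-off between revealing often and revealing at a
favorable price. Atomic MEV, penalties and pool size affect this trade-off
through the single ratio $(\mu+p)/L$. Volatility affects it through the
elasticity of the block's profit with respect to the return, which is why the
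quadratic and the exact constant product curves can behave differently. For the
dynamic penalty, each unit of movement in the optimal penalty adds only
$O(\sqrt T)$ to the regret bound.

\appendix
\section{Proofs}\label{a:static}

\subsection*{Proof of Propositions~\ref{p:liq}, \ref{p:mev} and~\ref{p:pen}}
For fixed $y$, the payoff $\max\{-p,\Pi(y)\}$ increases in $\mu$ and decreases
in $p$. It increases in $L$ because $c(u)/u$ increases in $u$. Maximizing over
$y$ gives the claims about $V^*$.

By \eqref{e:plan}, every plan has $U=\theta s+w$, where $w$ does not depend on
$\mu$, $p$ or $L$. If $(s,w)$ and $(s',w')$ come from optimal plans at $\theta$
and $\theta'$, then
\[
\theta s+w\ge\theta s'+w',\qquad \theta's'+w'\ge\theta's+w .
\]
Adding gives $(\theta'-\theta)(s'-s)\ge0$. So $P^*=1-s$ decreases in
$\theta=(\mu+p)/L$. If $\mu+p=0$, then $U$ does not depend on $L$. \qed

\subsection*{Proof of Proposition~\ref{p:spread}}
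Write the spread return as $r+\xi$ with $E[\xi\mid r]=0$. The event in the
builder's plan for $r$ is determined by $r$, so this plan has the same payoff
under $r+\xi$. The maximum in \eqref{e:plan} can therefore only grow. This is
the Jensen argument of \cite{MOSW}. For a martingale price, take $\xi$ to be
the increment of the return over the additional time. \qed

\subsection*{Proof of Proposition~\ref{p:vol}}
If $\theta=\delta=0$, substituting $u=\sigma v$ turns $U$ into $\sigma^2$ times
a function that does not involve $\sigma$. So assume $\theta>0$ or $\delta>0$.
For an event with $\bar r\ge0$, the best position earns $s\,g(\bar r)$, where
\[
g(x):=\theta+\max_{u\ge0}\{(1+x)u-c(u)\}
=\theta+\frac{(x+\delta)^2}{4(1-\delta)}\qquad(x\ge0)
\]
is positive and increasing.

Let $\sigma<\sigma'$, and let $A,A'$ be the events in the builder's plans at
these volatilities. Write $s,s'$ for their probabilities, and put
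$m=E[Z\mid A]\ge0$ and $m'=E[Z\mid A']\ge0$. Optimality gives
\begin{equation}\label{e:two}
s\,g(\sigma m)\ge s'g(\sigma m'),\qquad s'g(\sigma'm')\ge s\,g(\sigma'm).
\end{equation}
Multiplying gives $\rho(m')\ge\rho(m)$, where
\[
\rho(x):=\frac{g(\sigma'x)}{g(\sigma x)}
=\exp\int_\sigma^{\sigma'}\varepsilon(vx)\,\frac{dv}{v},
\qquad \varepsilon(x):=\frac{xg'(x)}{g(x)} .
\]
For $x>0$, the elasticity $\varepsilon$ is
\[
\varepsilon(x)=\frac{2x}{x+\delta}\cdot
\frac{(x+\delta)^2}{4(1-\delta)\theta+(x+\delta)^2}.
\]
Both factors are positive and increasing, the first strictly if $\delta>0$ and
the second strictly if $\theta>0$. So $\rho$ is strictly increasing, and
$m'\ge m$. The first inequality in \eqref{e:two} now gives $s\ge s'$. \qed

\subsection*{Proof of Remark~\ref{r:strict}}
If $P^*>0$, then $u$, $\bar r$, $s$ and $1-s$ are all positive. The builder's
plan, with $y$ and $A$ held fixed, then earns strictly more when $L$, $\sigma$
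or $\mu$ rises or when $p$ falls. This proves the claims about $V^*$.

For $P^*$, it suffices to show that its value determines the parameter being
varied. We have $A=\{Z\ge z\}$, where
\begin{equation}\label{e:cut}
\theta+(1+\sigma z)u-c(u)=0 .
\end{equation}
The number $P^*$ determines $z$, and hence $m=E[Z\mid A]>0$. For fixed
$\sigma$, it also determines $u$, the unique maximizer of
$(1+\sigma m)u-c(u)$. So it determines $\theta$, by \eqref{e:cut}.

Now fix $\theta$. The maximizer is $u=g'(\sigma m)$, and \eqref{e:cut} gives
$g(\sigma m)=\sigma(m-z)u$. Thus $\varepsilon(\sigma m)=m/(m-z)$, which
determines $\sigma$ whenever $\varepsilon$ is strictly monotone. \qed

\subsection*{Proof of Example~\ref{x:exact}}
An optimal position exists, since the expected payoff is continuous in
$u\in[0,1)$ and tends to $0$ as $u\to1$. In the notation of the last two
proofs,
\[
g(x)=(\sqrt{1+x}-1)^2,\qquad \varepsilon(x)=1+\frac1{\sqrt{1+x}} .
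\]
Since $g(0)=0$ and $\max U>0$, we have $m,m'>0$. Hence $P^*>0$, and all terms
in \eqref{e:two} are positive. Now $\varepsilon$ and $\rho$ are strictly
decreasing, so $\rho(m')\ge\rho(m)$ gives $m'\le m$. The second inequality in
\eqref{e:two} then gives $s'\ge s$. Equality is excluded by the last paragraph
of the preceding proof. \qed

\section{Proof for Dynamic Penalties}\label{a:dyn}

\subsection*{Proof of Proposition~\ref{p:dyn}}
The penalty rises by at most $1$ in a round, and almost surely does not rise
when it is above $p_{\max}$. So $p_t\in[0,B]$, and also $p_t^\star\le p_{\max}$.
For any numbers $z_t\in[0,B]$,
\begin{equation}\label{e:abel}
\Bigl|\sum_{t=1}^T\sqrt t\,(z_{t+1}-z_t)\Bigr|
=\Bigl|\sum_{t=1}^T(\sqrt t-\sqrt{t-1})(z_{T+1}-z_t)\Bigr|\le B\sqrt T .
\end{equation}
Since $b_t-\alpha\le\sqrt t\,(p_{t+1}-p_t)$, taking $z_t=p_t$ proves the bound
on $LC_T$.

Put $\epsilon=T^{-1/4}$ and $e_t=p_t-p_t^\star$, with $p_{T+1}^\star:=p_T^\star$.
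Define $h$ by $h(0)=0$ and $h'(x)=x/\max\{|x|,\epsilon\}$. Then $h$ is even,
increasing in $|x|$ and $1$-Lipschitz, and $h'$ is $(1/\epsilon)$-Lipschitz.
Taking the positive part in the update cannot increase the distance to
$p_t^\star$. Therefore
\[
h(e_{t+1})\le h(e_t)+\frac{b_t-\alpha}{\sqrt t}\,h'(e_t)
+\frac1{2\epsilon t}+|p_{t+1}^\star-p_t^\star| .
\]
Multiply by $\sqrt t$, sum over $t$, and apply \eqref{e:abel} to $z_t=h(e_t)$.
Using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and taking expectations with A1, we get
\begin{equation}\label{e:key}
E\sum_{t=1}^TG_t\le B\sqrt T+\frac{\sqrt T}{\epsilon}+\sqrt T\,D_T=M,
\qquad G_t:=(\alpha-q_t(p_t))\,h'(e_t).
\end{equation}

By the definition of $p_t^\star$, we have $q_t(p_t)\le\alpha$ exactly when
$e_t\ge0$. So $G_t\ge0$, and $G_t=|q_t(p_t)-\alpha|$ when $|e_t|\ge\epsilon$.
It follows that
\[
[q_t(p_t)-\alpha]_+\le K\epsilon+G_t,\qquad e_t\le\epsilon+G_t/\gamma_0 .
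\]
For the first inequality, only $-\epsilon<e_t<0$ needs checking, and there
$q_t(p_t)-\alpha\le q_t(p_t)-q_t(p_t^\star)\le K\epsilon$. For the second, only
$e_t\ge\epsilon$ needs checking. There
$G_t\ge q_t(p_t^\star)-q_t(p_t)\ge\gamma e_t$ if $p_t\le p_{\max}$, and
$G_t=\alpha\ge\alpha e_t/B$ otherwise. Summing both inequalities and using
\eqref{e:key} gives the bounds on $C_T$ and $R_T$.

The last claim follows from the trivial bounds $R_T,C_T\le BT$, together with
$D_T\ge1$ and $\min\{T,\sqrt T\,D_T\}\le T^{3/4}\sqrt{D_T}$. \qed

\end{document}
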